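\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\Large\bf Asymptotically Exact Minimax Regret for\\ Adversarial Linear Bandits on Every Action Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear bandits with a fixed compact action set, rewards in $[-1,1]$, and a parameter that an adaptive adversary chooses in each of $T$ periods. To the action set we attach a function $\cV(\delta)$: the least height of a solution to a second-order differential inequality on its convex hull, shrunk by the factor $1-\delta$. We (1) give a policy with pseudo-regret at most $(1+o(1))\sqrt T\,\cV(T^{-1/2}/\ln T)$, and (2) prove that every policy has worst-case pseudo-regret at least $(1-o(1))\sqrt T\,\cV(T^{-1/2}\ln^2T)$. For every action set the two bounds agree, leading constant included, outside a set of horizons of logarithmic density zero.

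For $n$ arms with rewards in $[0,1]$, it follows that the minimax regret divided by $\sqrt T$ converges to a number between $\sqrt n-1$ and $\sqrt n$. On the Euclidean ball in dimension $d\ge2$ the minimax regret is asymptotic to $(d-1)\sqrt{(T\ln T)/2}$. On a semialgebraic action set it is $\Theta(\sqrt T)$ if the convex hull is a polytope and $\Theta(\sqrt{T\log T})$ otherwise.
\end{abstract}

\section{Introduction}

In a linear bandit problem, a learner repeatedly picks a vector from a set of actions and sees a noisy reward whose mean depends linearly on that vector. Regret bounds of order $\sqrt T$ times a power of $\log T$ are known for the usual variants, and most are proved by tracking a potential function. It is often unclear how much of such a bound belongs to the problem and how much to the proof.

Li, Wang and Zhou \cite{LWZ} settled one such question. They showed that the factor $\sqrt{\log T}$ coming from the elliptical potential lemma is unavoidable when the parameter is fixed and the action sets change. Their adversary hides the parameter in a Cantor set and discloses one digit per stage. It then recenters and rescales the actions, so that each stage is as hard as the first.

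That construction relies on the freedom to choose the geometry. It suggests the opposite experiment: prescribe the action set, and let the parameter do the recentering and rescaling. Which action sets leave room for an unbounded number of stages, and how much regret can be extracted from a given one?

In this paper we answer both questions. A multi-stage construction, with Gaussian vectors in place of digits, is asymptotically optimal for the adversary. Follow-the-regularized-leader (FTRL) with the usual least-squares estimator is asymptotically optimal for the learner. The two meet at one differential inequality.

\subsection{Problem formulation and minimax regret}

Let $\cA\subset\mathbb R^d$ be compact with at least two points, and let $K$ be its convex hull. In period $t=1,\dots,T$, the adversary assigns to each $x\in\cA$ a distribution on $[-1,1]$ with mean
\[
\mu_t(x)=b_t+x^\top\theta_t .
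\]
Its choice may depend on all earlier actions and rewards. At the same time a policy $\pi$, which knows $\cA$ and $T$, picks $x_t\in\cA$, possibly at random. The policy then observes a reward $r_t$ drawn from the distribution assigned to $x_t$. We use the standard pseudo-regret \cite{BC}, and define the \emph{minimax regret}
\[
\fR(T;\cA):=\inf_\pi\ \sup_{\text{adversaries}}\ \max_{x\in\cA}\ \E\sum_{t=1}^T\big(\mu_t(x)-\mu_t(x_t)\big).
\]

If $\cA$ lies in a hyperplane that misses the origin, the intercept $b_t$ can be absorbed into $\theta_t$. This covers subsets of a fixed size, perfect matchings and spanning trees. The standard basis of $\mathbb R^n$ gives the classical adversarial $n$-armed bandit. The problem is invariant under affine changes of coordinates. We therefore pass to the affine hull of $\cA$ and assume that $0$ is an interior point of $K$. We write $K_\delta=(1-\delta)K$ and call $\delta$ the \emph{depth}.

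\paragraph{Asymptotic notations.} The set $\cA$ is fixed and $T\to\infty$. The symbols $O,\Omega,\Theta,o$ may depend on $\cA$ and, inside proofs, on a fixed accuracy $\eps$. They are uniform in all other variables. We write $a\sim b$ when $a/b\to1$, and $|\cdot|$ is the Euclidean norm.

\subsection{Related works}

For general action sets, exponential weights has regret at most a universal constant times $d\sqrt{T\log T}$ \cite{BCK}, and $d\sqrt T$ is a lower bound for particular sets \cite{DHK,RT}. Abernethy et al.\ \cite{AHR} introduced FTRL with self-concordant barriers. For $n$ arms with rewards in $[0,1]$, Auer et al.\ \cite{ACFS} proved the lower bound $\sqrt{nT}/20$. Audibert and Bubeck \cite{AB} matched its order, and Zimmert and Lattimore \cite{ZL} improved the upper bound to $(1+o(1))\sqrt{2nT}$.

The dependence of regret on the shape of the action set is raised as an open question in \cite{LS}. Results for $\ell_p$ balls appear in \cite{BCL,BG}, and Gaussian-width bounds for stochastic problems in \cite{WKJ,MXJ}. Shamir \cite{Shamir} showed that the noiseless model without an intercept is sensitive to translations of the action set. Its rates can differ from those of our model. For changing action sets, Jin \cite{Jin} recently determined the worst-case regret against adaptive adversaries up to logarithms. His lower bound also adapts the instance to the learner's Gaussian posterior.

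With full information, mirror descent is nearly optimal for general geometries \cite{SST}, and sharp constants for expert problems are described by differential equations \cite{DK}. With bandit feedback, \cite{ZL,LG} relate mirror descent to the information ratio, which is another method for upper bounds. The general upper and lower bounds of \cite{FRSS} leave a gap that depends on the logarithm of the number of actions. We know of no earlier characterization for general action sets that is tight up to a universal constant.

\subsection{Our results}

For $m$ in the interior of $K$, let $\cS(m)$ be the set of covariance matrices of distributions on $\cA$ with mean $m$. This set is compact and convex, and it contains a nonsingular matrix. For $H\succ0$ put
\[
\sigma(m,H):=\min_{S\in\cS(m),\,S\succ0}\tr(H^{-1}S^{-1}).
\]
This is the variance term in the analysis of FTRL, for a regularizer with Hessian $H$ and the best sampling distribution.

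\begin{definition}
A \emph{potential at depth $\delta$} is a $C^2$ function $v$ on a neighborhood of $K_\delta$ such that
\begin{equation}\label{eq:pot}
\nabla^2v(m)\prec0\qquad\text{and}\qquad\sigma\big(m,-\nabla^2v(m)\big)\le v(m)\qquad\text{for all }m\in K_\delta .
\end{equation}
Its \emph{height} is $\max_{K_\delta}v$. We let $\cV(\delta)$ be the infimum of the heights of potentials at depth $\delta$.
\end{definition}

Potentials are positive, and $\cV$ is nonincreasing in $\delta$.

\begin{theorem}[Upper bound]\label{thm:ub}
For every action set, $\ \fR(T;\cA)\le(1+o(1))\,\sqrt T\;\cV\big(T^{-1/2}/\ln T\big)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
For every action set, $\ \fR(T;\cA)\ge(1-o(1))\,\sqrt T\;\cV\big(T^{-1/2}\ln^2T\big)$.
\end{theorem}

Since $\cV(\delta)=O(\sqrt{\log(1/\delta)})$, the difference between the two depths rarely matters.

\begin{corollary}\label{cor:exact}
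For every action set, $\fR(T;\cA)\sim\sqrt T\,\cV(T^{-1/2})$ as $T\to\infty$ outside a set of logarithmic density zero. Moreover, $\fR(T;\cA)=O(\sqrt T)$ if and only if $\cV$ is bounded. In that case $\fR(T;\cA)/\sqrt T\to\cV(0+)$ with no exceptional horizons.
\end{corollary}

The next statements also hold with no exceptional horizons.

\begin{corollary}\label{cor:ex}\leavevmode
\begin{enumerate}
\item[(a)] For the $n$-armed bandit, $\lim_T\fR/\sqrt T$ exists and lies in $[2\sqrt n-2,\,2\sqrt n]$. For rewards in $[0,1]$ the limit lies in $[\sqrt n-1,\,\sqrt n]$.
\item[(b)] For the Euclidean ball in dimension $d\ge2$, $\ \fR\sim(d-1)\sqrt{(T\ln T)/2}$.
\item[(c)] If $\cA$ is semialgebraic, then $\fR=\Theta(\sqrt T)$ when $K$ is a polytope and $\fR=\Theta(\sqrt{T\log T})$ otherwise.
\item[(d)] If $\cA$ is an uncountable set of unit vectors, then $\fR/\sqrt T\to\infty$.
\end{enumerate}
\end{corollary}

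\begin{table}[t]
\centering
\caption{Earlier bounds and our results, with $1\pm o(1)$ factors omitted.}
\begin{tabular}{l|c|c|c}
\hline
Action set & Earlier upper bound & Earlier lower bound & This paper\\ \hline
General & $O(d\sqrt{T\log T})$ & $\Omega(d\sqrt T)$ for some sets & $\sqrt T\,\cV(T^{-1/2})$\,\textsuperscript{$\dagger$}\\
Euclidean ball & $O(d\sqrt{T\log T})$ & $\Omega(d\sqrt T)$ & $(d-1)\sqrt{(T\ln T)/2}$\\
$n$ arms, rewards in $[0,1]$ & $\sqrt{2nT}$ & $\Omega(\sqrt{nT})$ & $(\sqrt n-c_n)\sqrt T$, $\,0\le c_n\le1$\\ \hline
\end{tabular}\\[2pt]
{\footnotesize\textsuperscript{$\dagger$}In the sense of Corollary \ref{cor:exact}. The constants hidden in this table are universal.}
\end{table}

\begin{remark}
The theorems are asymptotic for a fixed action set, and do not describe horizons that are short compared with the dimension. The adversary in Theorem \ref{thm:lb} uses past actions and rewards. We do not claim the same lower bound for oblivious adversaries.
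\end{remark}

\subsection{Techniques and insights}

For the upper bound, we run FTRL with the regularizer $\sqrt{T-t}\;v$, roughly speaking. Each period costs a variance term $\sigma/(2\sqrt{T-t})$, and the shrinking regularizer refunds $v/(2\sqrt{T-t})$. Eq.~\eqref{eq:pot} says that the refund covers the cost. The difficulty is that a potential comes with no quantitative smoothness. We smooth it in the local geometry of a barrier and glue the pieces by a minimum, an idea that goes back to Richberg \cite{Richberg}. Adding a small barrier for stability follows \cite{BCL}.

For the lower bound, we keep the stages of \cite{LWZ}. In each stage the adversary hides a small Gaussian displacement of the comparator. It pays rewards proportional to the learner's current error in estimating that displacement, like the insider in Kyle's trading model \cite{Kyle}. A learner could try to exhaust the hidden directions one at a time, or refuse to explore. We find rewards under which all such strategies are equally costly. They are governed by a new elliptical potential, $(\tr\Sigma^{1/3})^3$, where $\Sigma$ is the posterior covariance.

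We never have to find the best sequence of stages. The one-stage bound shows that the value of the game satisfies a finite-step form of Eq.~\eqref{eq:pot}, and the same smoothing turns that value into a potential. Viewing a $\sqrt T$ term as the largest variation of a martingale of beliefs is an idea from repeated games \cite{MZ,DeMeyer}.

\section{Upper bounds}\label{sec:ub}

\subsection{Notations and local geometry}

Throughout the paper,
\[
L=\ln T,\qquad\beta=T^{-1/1000},\qquad\rho=\beta^{14},
\]
and $\xi$ is a standard Gaussian vector in $\mathbb R^d$ conditioned on $|\xi|\le L$. Fix a self-concordant barrier $\Phi\ge0$ for $K$, with the properties listed in Lemma \ref{lem:barrier}. Write $M(m)=\nabla^2\Phi(m)$ and $\|h\|_m^2=h^\top M(m)h$. For $C\succ0$ define
\[
\kappa(m,C):=\min_{S\in\cS(m),\,S\succ0}\Big(\tr\big[(C^{1/2}S^{-1}C^{1/2})^{1/2}\big]\Big)^2 .
\]
This function is homogeneous of degree one in $C$. It will measure what a displacement with covariance $C$ is worth to the adversary. The next two lemmas are proved in Appendix \ref{app:proofs}.

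\begin{lemma}[Duality]\label{lem:dual}
Let $m$ be an interior point of $K$.
\begin{enumerate}
\item[(a)] For every $H\succ0$, $\ \sigma(m,H)=\max_{C\succ0}\kappa(m,C)/\tr(HC)$.
\item[(b)] For every $C\succ0$ there are $Q\succ0$ and an affine function $q$ such that
\[
q(m)=1,\qquad(x-m)^\top Q(x-m)\le q(x)\ \text{ on }K,\qquad\Big(\tr\big[(Q^{1/2}CQ^{1/2})^{1/3}\big]\Big)^3=\kappa(m,C).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Local estimates]\label{lem:local}
Let $0<\delta\le1/2$ and $m\in K_\delta$.
\begin{enumerate}
\item[(a)] If $\|m'-m\|_m\le r\le1/2$, then $m'\in K_{\delta/2}$ and $\kappa(m',C)\ge(1-2r)\kappa(m,C)$.
\item[(b)] Some distribution $\bar p_m$ on $\cA$ has mean $m$ and covariance at least $\frac1{2d}M(m)^{-1}+\Omega(\delta)I$. Hence $\sigma(m,M(m))\le2d^2$ and $\kappa(m,C)\le2d^2\tr(M(m)C)$.
\item[(c)] If $q$ is affine, nonnegative on $K$, and $q(m)=1$, then $q=O(1/\delta)$ on $K$ and $|q(m+h)-1|\le\|h\|_m$.
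\item[(d)] $\Omega(1)\le\cV(\delta)\le O(\sqrt{\log(1/\delta)})$.
\end{enumerate}
\end{lemma}

\subsection{From potentials to regularizers}

Both theorems pass through the following finite-step form of Eq.~\eqref{eq:pot}. In this subsection $\eps\in(0,1/4)$ is fixed, $1/T\le\delta\le1/20$, and $T$ is large.

\begin{definition}
A pair $(m,C)$ is a \emph{step at depth $\delta$} if $m\in K_{2\delta}$, $C\succ0$, $\tr(M(m)C)\le\rho^2$ and $\kappa(m,C)\ge\rho^3$. A concave function $w:K_\delta\to[0,L]$ is an \emph{$\eps$-coarse potential} if every step satisfies
\begin{equation}\label{eq:coarse}
2w(m)\Big(w(m)-\E\,w(m+C^{1/2}\xi)\Big)\ge(1-\eps)\,\kappa(m,C).
\end{equation}
\end{definition}

For a step we have $\|C^{1/2}\xi\|_m\le L\rho=o(1)$, so $m+C^{1/2}\xi\in K_\delta$.

\begin{lemma}\label{lem:tocoarse}
A potential $v$ at depth $\delta$ of height at most $L$ is an $\eps$-coarse potential.
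\end{lemma}

\begin{proof}
Let $(m,C)$ be a step and put $m_s=m+sC^{1/2}\xi$ for $s\in[0,1]$. Let $\phi$ be the standard Gaussian density and $\chi(\xi)=1-e^{(|\xi|^2-L^2)/2}$. Then $\nabla(\chi\phi)=-\xi\phi$, and $\chi$ vanishes on $|\xi|=L$. Integration by parts, Lemma \ref{lem:dual}(a) and Lemma \ref{lem:local}(a) give
\[
-\frac{\mathrm d}{\mathrm ds}\E\,v(m_s)=s\,\E\big[\chi\tr(-\nabla^2v(m_s)C)\big]\ge s\,(1-2L\rho)\,\kappa(m,C)\,\E\Big[\frac{\chi}{v(m_s)}\Big].
\]
The function $1/v$ is convex and $\chi$ is even, so $\E[\chi/v(m_s)]\ge\E[\chi]/v(m)$ by Jensen's inequality. Since $\E\chi=1-o(1)$, integrating over $s$ proves Eq.~\eqref{eq:coarse}.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $w$ be an $\eps$-coarse potential at depth $\delta$. There is a positive concave function $F$ on the interior of $K_{4\delta}$ such that
\[
\cV(9\delta)\le\sup F\le(1-2\eps)^{-1/2}\big(\sup w+o(1)\big),
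\]
with the following property. For every $m\in K_{8\delta}$ and every supergradient $g$ of $F$ at $m$, some matrix $H$ satisfies
\begin{equation}\label{eq:P}
\begin{gathered}
H\succeq\tfrac\beta4M(m),\qquad\sigma(m,H)\le F(m),\\
F(m+h)\le F(m)+g^\top h-\tfrac12h^\top Hh\quad\text{whenever }\|h\|_m\le\rho .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
\underline{Local pieces.} By compactness there is a finite set of centers $c\in K_{4\delta}$ such that each $m\in K_{4\delta}$ has $\|m-c\|_c<\beta^2$ for some center. Let $\zeta$ be a random vector with a fixed smooth density supported in the unit ball. For $\|m-c\|_c\le1/8$ put
\[
w_c(m)=\E\,w\big(m+\beta^4M(c)^{-1/2}\zeta\big).
\]
The function $w$ is concave with values in $[0,L]$ on the ball $\|m-c\|_c\le1/2$, which lies in $K_{2\delta}$. It is therefore $O(L)$-Lipschitz on the ball of radius $1/4$. Hence $w_c$ is concave, $|w_c-w|=O(L\beta^4)$, and the third derivatives of $w_c$ are $O(L\beta^{-12})$ in the norm $\|\cdot\|_c$.

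On the patch $U_c=\{m:\|m-c\|_c<2\beta\}$ define
\begin{align*}
f_c(m)&=w_c(m)+\beta\Big(1+\max_{K_\delta}\Phi-\Phi(m)\Big)+\tfrac\beta4\|m-c\|_c^2,\\
H_c(m)&=-\nabla^2w_c(m)+\tfrac\beta4M(m).
\end{align*}
The matrix $M$ varies by a factor $1\pm O(\beta)$ on $U_c$. If $m,m+h\in U_c$ and $\|h\|_m\le\rho$, then $\beta^{-12}\rho=\beta^2$ gives
\begin{equation}\label{eq:hess}
-\nabla^2f_c(m+h)\succeq-\nabla^2w_c(m)+\Big(\tfrac\beta2-O(L\beta^2)\Big)M(m)\succeq H_c(m).
\end{equation}
In particular $f_c$ is concave. We claim that
\begin{equation}\label{eq:good}
f_c(m)\,\tr(H_c(m)C)\ge(1-2\eps)\,\kappa(m,C)\qquad\text{for all }m\in U_c,\ C\succ0 .
\end{equation}
By homogeneity assume $\tr(M(m)C)=\rho^2/2$. The left side is at least $\beta^2\rho^2/8\ge2\rho^3$, so we may assume $\kappa(m,C)\ge2\rho^3$.

Consider any $m'=m+\beta^4M(c)^{-1/2}\zeta$. Then $(m',C)$ is a step, $\kappa(m',C)\ge(1-o(1))\kappa(m,C)$, and $w(m')\le w_c(m)+O(L\beta^4)\le f_c(m)$. Applying Eq.~\eqref{eq:coarse} at $m'$ and averaging over $\zeta$, we get
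\[
f_c(m)\cdot2\Big(w_c(m)-\E\,w_c(m+C^{1/2}\xi)\Big)\ge(1-2\eps)\kappa(m,C).
\]
The vector $\xi$ has mean zero and covariance at most $I$. By Taylor's formula, the second factor on the left is at most $\tr(-\nabla^2w_c(m)C)+O(L\beta^2\rho^2)\le\tr(H_c(m)C)$. This proves Eq.~\eqref{eq:good}.

\underline{Gluing.} Let $f(m)=\min\{f_c(m):m\in U_c\}$. A center with $\|m-c\|_c\ge\beta$ cannot attain this minimum. Indeed, it loses at least $\beta^3/4-\beta^5/4-O(L\beta^4)>0$ against a center within distance $\beta^2$. So near each interior point of $K_{4\delta}$, the function $f$ is the minimum of a fixed finite family of smooth concave functions. It is thus locally concave, and hence concave. Also $\beta\le f\le\sup w+O(\beta L)$.

Every supergradient of $f$ at $m\in K_{8\delta}$ is a convex combination $\sum_c\lambda_c\nabla f_c(m)$ over centers with $f_c(m)=f(m)$. Put $H=\sum_c\lambda_cH_c(m)$. For $\|h\|_m\le\rho$ the point $m+h$ lies in all these patches, so $f(m+h)\le\sum_c\lambda_cf_c(m+h)$. Eq.~\eqref{eq:hess} now gives the quadratic bound in Eq.~\eqref{eq:P} for $f$. Eq.~\eqref{eq:good} and Lemma \ref{lem:dual}(a) give $\sigma(m,H)\le f(m)/(1-2\eps)$. Therefore $F=(1-2\eps)^{-1/2}f$ satisfies Eq.~\eqref{eq:P}.

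\underline{Back to a potential.} Let $C=\sum_{i=1}^dh_ih_i^\top\succ0$. For $m\in K_{8\delta}$ and all small $s$, Eq.~\eqref{eq:P} and Lemma \ref{lem:dual}(a) give
\[
s^{-2}\sum_i\big(2F(m)-F(m+sh_i)-F(m-sh_i)\big)\ge\max\Big\{\frac{\kappa(m,C)}{F(m)},\ \frac\beta4\tr(M(m)C)\Big\}.
\]
Let $v$ be the convolution of $F$ with a smooth probability density of small support. Convolve the last display and let $s\to0$. This shows that $\nabla^2v\prec0$ on $K_{9\delta}$. Given $\lambda>1$, Lemma \ref{lem:local}(a) and the continuity of $F$ also show that $\lambda^2v(m)\tr(-\nabla^2v(m)C)\ge\kappa(m,C)$ there, for all $C$, once the support is small enough. So $\lambda v$ is a potential at depth $9\delta$. Letting $\lambda\downarrow1$ gives $\cV(9\delta)\le\sup F$.
\end{proof}

\subsection{The Potential-FTRL algorithm}

Fix $\eps\in(0,1/4)$ and let $\delta=T^{-1/2}/L$. Take a potential at depth $\delta$ of height at most $(1+\eps)\cV(\delta)$, which is at most $L$ for large $T$. Lemmas \ref{lem:tocoarse} and \ref{lem:smooth} turn it into a function $F$. Algorithm \ref{alg} uses this function as its regularizer. We make no claim about running time.

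\begin{algorithm}[t]
\caption{The Potential-FTRL algorithm}\label{alg}
Set $Z_0=0$ and $a_t=\sqrt{(1+\beta)T-t+1}$\;
\For{$t=1,\dots,T$}{
Let $m_t$ maximize $m^\top Z_{t-1}+a_tF(m)$ over $m\in K_{8\delta}$\;
Take a supergradient $g_t$ of $F$ at $m_t$ with $(Z_{t-1}+a_tg_t)^\top(m-m_t)\le0$ on $K_{8\delta}$, and let $H_t$ be the matrix given by Eq.~\eqref{eq:P}\;
Let $p_t^*$ be a distribution on $\cA$ with mean $m_t$ whose covariance attains $\sigma(m_t,H_t)$\;
Let $p_t=(1-\beta)p_t^*+\beta\bar p_{m_t}$, with covariance $S_t$\;
Play $x_t\sim p_t$, observe $r_t$, and set $\hat\theta_t=r_tS_t^{-1}(x_t-m_t)$ and $Z_t=Z_{t-1}+\hat\theta_t$\;
}
\end{algorithm}

\subsection{Tight regret analysis}

Let $\Psi_t=\max_{m\in K_{8\delta}}\{m^\top Z_{t-1}+a_tF(m)\}$. Write $\E_t$ for expectation given the past and the adversary's choice in period $t$.

\begin{lemma}\label{lem:onestep}
For every $t$, $\ \E_t\hat\theta_t=\theta_t$ and $\ \E_t\Psi_{t+1}\le\Psi_t+m_t^\top\theta_t+O(\beta L)/a_t$.
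\end{lemma}

\begin{proof}
The first claim holds because $p_t$ has mean $m_t$ and covariance $S_t$. Since $|r_t|\le1$,
\begin{equation}\label{eq:var}
\E_t\big[\hat\theta_t^\top H_t^{-1}\hat\theta_t\big]\le\tr(H_t^{-1}S_t^{-1})\le F(m_t)/(1-\beta).
\end{equation}
Lemma \ref{lem:local}(b) also gives the deterministic bound
\begin{equation}\label{eq:range}
\hat\theta_t^\top M(m_t)^{-1}\hat\theta_t\le\frac{2d}\beta(x_t-m_t)^\top S_t^{-1}(x_t-m_t)=O\Big(\frac1{\beta^2\delta}\Big)\le T^{0.6}.
\end{equation}

Put $\gamma_t=a_t-a_{t+1}$, so that $1/(2a_t)\le\gamma_t\le1$. The quantity $\Psi_{t+1}-\Psi_t-m_t^\top\hat\theta_t$ is the maximum over $h\in K_{8\delta}-m_t$ of the concave function
\[
J(h)=h^\top Z_t+a_{t+1}F(m_t+h)-a_tF(m_t).
\]
The function $F$ is concave and positive on the ball of radius $1/3$ around $m_t$ in the local norm. Hence $F(m_t+h)\ge(1-3\rho)F(m_t)$ when $\|h\|_{m_t}\le\rho$. For feasible $h$ in this range, Eq.~\eqref{eq:P} and the choice of $g_t$ give
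\begin{equation}\label{eq:J}
J(h)\le h^\top\hat\theta_t-\tfrac{a_t}2h^\top H_th-\gamma_t(1-3\rho)F(m_t).
\end{equation}
We have $J(0)=-\gamma_tF(m_t)$ and $a_t\ge\sqrt{\beta T}$. If $\|h\|_{m_t}=\rho$, then Eqs.~\eqref{eq:range} and \eqref{eq:J} yield
\[
J(h)-J(0)\le\rho\big(T^{0.3}+O(L)-a_t\beta\rho/8\big)<0 .
\]
By concavity, the maximum of $J$ is attained where $\|h\|_{m_t}<\rho$. Eq.~\eqref{eq:J} bounds it by
\[
\frac1{2a_t}\Big(\hat\theta_t^\top H_t^{-1}\hat\theta_t-(1-3\rho)F(m_t)\Big).
\]
Take expectations and use Eq.~\eqref{eq:var} and $F=O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Fix $x\in\cA$. We have $\Psi_1\le a_1\sup F$ and $\Psi_{T+1}\ge(1-8\delta)x^\top Z_T$. Also $|x^\top\theta_t|=|\mu_t(x)-\mu_t(0)|\le2$ and $\E_t\mu_t(x_t)=\mu_t(m_t)$. Summing Lemma \ref{lem:onestep} over $t$ gives
\[
\E\sum_{t=1}^T\big(\mu_t(x)-\mu_t(x_t)\big)\le a_1\sup F+16\delta T+O(\beta L\sqrt T)\le\sqrt T\Big(\frac{1+\eps}{\sqrt{1-2\eps}}\,\cV(\delta)+o(1)\Big).
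\]
The theorem follows because $\cV(\delta)=\Omega(1)$ and $\eps$ is arbitrary.
\end{proof}

\section{Lower bounds}\label{sec:lb}

In this section $\eps\in(0,1/100)$ is fixed, $\delta=L^2/(9\sqrt T)$, and $T$ is large. The main work is to build a single stage.

\begin{lemma}[One stage]\label{lem:stage}
Let $(m,C)$ be a step at depth $\delta$ and write $\kappa=\kappa(m,C)$. Let $k$ be an integer with $T^{3/4}\le k\le T$ and $\kappa/k\le L^3/T$. Draw $m'=m+C^{1/2}\xi$ and keep it from the learner. There is an adversary, depending on $m'$, against which every policy has
\[
\E\sum_{t=1}^k\big(\mu_t(m')-\mu_t(x_t)\big)\ge(1-6\eps)\sqrt{k\kappa}.
\]
\end{lemma}

Sec.~\ref{sec:warm} motivates the construction, Secs.~\ref{sec:con}--\ref{sec:avg} prove the lemma, and Sec.~\ref{sec:together} deduces Theorem \ref{thm:lb}.

\subsection{Warmup: two arms}\label{sec:warm}

This calculation is only motivation. Let $\cA=\{-1,1\}$, so that $\kappa=C/(1-m^2)$. Suppose the learner's posterior for $m'$ has mean $\hat m_t$ and variance $C_t$, and take
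\[
\mu_t(x)=\Delta\,(x-m)(m'-\hat m_t)/C_t .
\]
Both arms have posterior mean reward zero, while the comparator $m'$ earns $\Delta$ on average. An observation lowers $C_t$ by about $\Delta^2(x_t-m)^2$. If the learner's actions have mean $m$, the variance lasts for $k=\kappa/\Delta^2$ periods, and the regret is $k\Delta=\sqrt{k\kappa}$.

A learner can use up the variance faster by playing the arm far from $m$. The general construction charges for this through a known reward term $-\Delta q(x)/2$, and it adjusts $\Delta$ as play proceeds.

\subsection{Construction of adversarial problem instances}\label{sec:con}

Take $Q$ and $q$ from Lemma \ref{lem:dual}(b). Put $z(x)=Q^{1/2}(x-m)$, so that $|z(x)|^2\le q(x)$ on $K$. The hidden vector is $y=z(m')$. The adversary maintains an approximate posterior mean $\hat y_t$ and covariance $\Sigma_t$ for $y$. They start at $\hat y_1=0$ and $\Sigma_1=Q^{1/2}CQ^{1/2}$. Define
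\[
\varphi_t=\tr\Sigma_t^{1/3},\qquad k_t=k-t+1,\qquad\Delta_t=\sqrt{\varphi_t^3/k_t}.
\]
Thus $\varphi_1^3=\kappa$. Let $G_t$ be the matrix $\Sigma_t^{1/3}/\varphi_t$ with its eigenvalues below $\eps/d$ replaced by zero. It commutes with $\Sigma_t$, and $1-\eps\le\tr G_t\le1$. Finally put
\[
e_t=\Sigma_t^{-1/2}(y-\hat y_t),\qquad\bar e_t=e_t\,\mathbf 1\{|e_t|\le L\},\qquad u_t(x)=\Delta_t\Sigma_t^{-1/2}G_t\,z(x).
\]

\paragraph{Active periods.} Period $t\le k$ is \emph{active} if
\begin{equation}\label{eq:active}
\sum_{s<t}\Delta_s\,\frac{1+q(x_s)}2<(1-2\eps)\sqrt{k\kappa}.
\end{equation}
The active periods form an initial segment. Below, sums over $t$ without limits run over the active periods.

\paragraph{Rewards and updates.} All rewards take values in $\{-1,1\}$. In an inactive period $\mu_t=0$ and nothing is updated. In an active period,
\[
\mu_t(x)=u_t(x)^\top\bar e_t-\tfrac12\Delta_t\,q(x),
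\]
which is affine in $x$. After seeing $x_t$ and $r_t$, the adversary sets
\[
\tilde u_t=\frac{r_t\,u_t(x_t)}{1-r_t\Delta_tq(x_t)/2},\qquad\hat y_{t+1}=\hat y_t+\Sigma_t^{1/2}\tilde u_t,\qquad\Sigma_{t+1}=\Sigma_t^{1/2}\big(I-\tilde u_t\tilde u_t^\top\big)\Sigma_t^{1/2}.
\]
The quantities $\hat y_t$ and $\Sigma_t$, and whether $t$ is active, depend only on the actions and rewards before period $t$.

\subsection{An elliptical potential for the adversary}

The next lemma holds on every history. It shows in particular that the construction is well defined.

\begin{lemma}\label{lem:path}
In every active period, $\Sigma_{t+1}\succ0$ and, uniformly in $x\in K$,
\[
\Delta_t=\Theta(\Delta_1),\qquad\|\Sigma_t^{-1/2}G_t\|_{\rm op}=O(\kappa^{-1/2}),\qquad|u_t(x)|=O(T^{-1/8}),\qquad|\mu_t(x)|=o(1).
\]
Moreover,
\[
\sum_t\Delta_t\,\frac{1+q(x_t)}2\ge(1-2\eps)\sqrt{k\kappa}\qquad\text{and}\qquad\sum_t|u_t(x_t)|^2=O(1).
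\]
\end{lemma}

\begin{proof}
Let $\Pi_t=\sqrt{k_t\varphi_t^3}=k_t\Delta_t$, so that $\Pi_1=\sqrt{k\kappa}$. We show by induction that $\Pi_t\ge\eps\Pi_1$ in active periods. Assume this up to period $t$. Since $k_t\le k$ and $\varphi_t\le\varphi_1$, we get $k_t\ge\eps^2k$, $\varphi_t^3\ge\eps^2\kappa$ and $\Delta_t=\Theta(\Delta_1)$. The truncation in $G_t$ gives
\begin{equation}\label{eq:u}
\|\Sigma_t^{-1/2}G_t\|_{\rm op}^2\le\frac d{\eps\varphi_t^3},\qquad\text{hence}\qquad|u_t(x)|^2\le\frac{d\,q(x)}{\eps k_t}.
\end{equation}
By Lemma \ref{lem:local}(c), $q=O(\sqrt T/L^2)$ on $K$. Therefore $q/k_t=O(T^{-1/4})$ and $\Delta_tq=O(L^{-1/2})$. This proves the four estimates in period $t$. It also gives $\Sigma_{t+1}\succeq(1-o(1))\Sigma_t$.

We have $\Sigma_t-\Sigma_{t+1}=hh^\top$, where $h=\pm(1+o(1))\Delta_tG_tz(x_t)$. The function $X\mapsto\tr X^{1/3}$ is concave, and $X\mapsto X^{-2/3}$ reverses the semidefinite order. Since $G_t\Sigma_t^{-2/3}G_t\preceq\varphi_t^{-2}I$,
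\[
\varphi_t-\varphi_{t+1}\le\frac13h^\top\Sigma_{t+1}^{-2/3}h\le\frac{1+o(1)}3\cdot\frac{\Delta_t^2|z(x_t)|^2}{\varphi_t^2}\le\frac{1+o(1)}3\cdot\frac{\varphi_t\,q(x_t)}{k_t}.
\]
This bound does not depend on the direction of $z(x_t)$, which is the reason for the exponent $1/3$. Together with $k_{t+1}=k_t-1$ it yields
\[
\Pi_t-\Pi_{t+1}\le(1+o(1))\,\Delta_t\,\frac{1+q(x_t)}2 .
\]
If period $t+1$ is active, summing this inequality and using Eq.~\eqref{eq:active} gives $\Pi_{t+1}\ge\eps\Pi_1$. The induction is complete.

Period $k$ is not active, because $k_k=1<\eps^2k$. So the threshold in Eq.~\eqref{eq:active} is reached, which proves the bound on the first sum. Eq.~\eqref{eq:active} and $q=o(k)$ also give $\sum_tq(x_t)=O(k)$. The bound on the second sum then follows from Eq.~\eqref{eq:u}.
\end{proof}

\subsection{Average-case analysis}\label{sec:avg}

It is enough to consider deterministic policies. Let $\eta_t$ be the total variation distance between $N(0,I)$ and the conditional law of $e_t$ given the history before period $t$.

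\begin{lemma}\label{lem:tv}
For every $t\le k$, $\ \E\eta_t=O(T^{-1/8})$.
\end{lemma}

\begin{proof}
Let $P_t$ be the joint law of $y$ and the history before period $t$. Define a reference law $\tilde P$ on histories by giving $r_t$ the conditional mean $-\Delta_tq(x_t)/2$ in active periods and $0$ in the others. Under $\tilde P_t$, draw the history before period $t$ from $\tilde P$ and then draw $y\sim N(\hat y_t,\Sigma_t)$. The laws $P_1$ and $\tilde P_1$ differ only by the conditioning of $\xi$, so their distance is at most $T^{-2}$.

Start from $\tilde P_t$ and play one period against the true adversary. If the period is inactive, the result is $\tilde P_{t+1}$. If it is active, the conditional density of $(r_t,e_t)$ is
\[
\frac{1-r_t\Delta_tq(x_t)/2}2\,\big(1+\tilde u_t^\top\bar e_t\big)\,\phi(e_t).
\]
Under $\tilde P_{t+1}$ the first factor is the same, and the rest is replaced by the density of $N(\tilde u_t,I-\tilde u_t\tilde u_t^\top)$. By Lemma \ref{lem:gauss} and the Gaussian tail bound, the two conditional laws are at distance $O(|u_t(x_t)|^3+T^{-2})$.

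Playing a period does not increase total variation distance. So the distance between $P_t$ and $\tilde P_t$ is $O(\E_{\tilde P}\sum_s|u_s(x_s)|^3+1/T)$, which is $O(T^{-1/8})$ by Lemma \ref{lem:path}. Finally, $\E\eta_t$ is at most twice this distance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
Substitute $z(m')=\hat y_t+\Sigma_t^{1/2}e_t$ in the definition of $\mu_t$. In an active period,
\begin{equation}\label{eq:split}
\mu_t(m')-\mu_t(x_t)=\Delta_t\,\bar e_t^\top G_t\bar e_t+\tfrac12\Delta_t\big(q(x_t)-q(m')\big)+h_t^\top\bar e_t,
\end{equation}
where
\[
h_t=\Delta_t\Sigma_t^{-1/2}G_t\hat y_t\,\mathbf 1\{|\hat y_t|\le2L\sqrt\kappa\}-u_t(x_t).
\]
The indicator changes nothing. Indeed $\Sigma_t\preceq\Sigma_1\preceq\kappa I$ and $|y|\le L\sqrt\kappa$, so $\bar e_t\ne0$ implies $|\hat y_t|\le2L\sqrt\kappa$.

We bound the three terms of Eq.~\eqref{eq:split} in turn. The variable $\bar e_t^\top G_t\bar e_t$ lies in $[0,L^2]$. Its conditional mean given the history is therefore at least $1-\eps-o(1)-L^2\eta_t$. Next, $q(m')\le1+L\rho$ by Lemma \ref{lem:local}(c).

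For the third term, $h_t$ is determined by the history, and the conditional mean of $\bar e_t$ has norm at most $2L\eta_t$. Lemma \ref{lem:path} and $\kappa\le2d^2\rho^2$ give $\sum_t|h_t|^2=O(L^2\kappa+1)=O(1)$. By Cauchy--Schwarz, $\eta_t\le1$ and Lemma \ref{lem:tv},
\[
\Big|\E\sum_th_t^\top\bar e_t\Big|\le2L\Big(\E\sum_t|h_t|^2\Big)^{1/2}\Big(\sum_{t=1}^k\E\eta_t\Big)^{1/2}=O\big(L\sqrt k\,T^{-1/16}\big).
\]
This is $o(\sqrt{k\kappa})$, because $\sqrt\kappa\ge\rho^{3/2}=T^{-0.021}$. Similarly $L^2\,\E\sum_t\Delta_t\eta_t=o(\sqrt{k\kappa})$. The expected regret of the stage is thus at least
\[
\E\sum_t\Delta_t\Big(\frac{1+q(x_t)}2-\eps-o(1)\Big)-o(\sqrt{k\kappa})\ge(1-3\eps)\,\E\sum_t\Delta_t\,\frac{1+q(x_t)}2-o(\sqrt{k\kappa}).
\]
Lemma \ref{lem:path} completes the proof.
\end{proof}

\subsection{Putting the stages together}\label{sec:together}

A \emph{random instance} is a joint law of a comparator $x^*\in K$ and an adversary, both drawn before play begins. For $m\in K$ and an integer $N\ge0$, let
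\[
W(N,m)=\sup_{\text{random instances with }\E x^*=m}\ \inf_\pi\ \E\sum_{t=1}^N\big(\mu_t(x^*)-\mu_t(x_t)\big).
\]
Then $0\le W(N,m)\le\fR(N;\cA)$. Mixing random instances shows that $W(N,\cdot)$ is concave, and hence continuous in the interior of $K$.

\begin{lemma}\label{lem:concat}
Under the hypotheses of Lemma \ref{lem:stage}, for every $N\ge k$,
\[
W(N,m)\ge(1-6\eps)\sqrt{k\kappa}+\E\,W\big(N-k,\,m+C^{1/2}\xi\big).
\]
\end{lemma}

\begin{proof}
Draw $m'=m+C^{1/2}\xi$. Then draw $x^*$ and a second adversary from a nearly optimal random instance for $W(N-k,m')$. To make this choice measurable, take a fine triangulation of a polytope that contains $K_\delta$ and lies in the interior of $K$. Mix instances chosen at the vertices according to the barycentric coordinates of $m'$. By continuity the loss is arbitrarily small.

Play the stage for $k$ periods and the second adversary afterwards. Given $m'$ and the history of the stage, $x^*$ has mean $m'$. Since $\mu_t$ is affine, Lemma \ref{lem:stage} therefore bounds the regret of the stage against $x^*$. Under the same conditioning, the learner's continuation is a policy for $N-k$ periods. It suffers at least $W(N-k,m')$, up to an arbitrarily small error. Finally, $\E x^*=\E m'=m$.
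\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Define
\[
w(m)=\min_{1\le N\le T}\frac{W(N,m)+\eps\sqrt T}{\sqrt N}.
\]
This function is concave. By Theorem \ref{thm:ub} and Lemma \ref{lem:local}(d),
\[
\eps\le w\le\fR(T;\cA)/\sqrt T+\eps=O(\sqrt L).
\]
We show that $w$ is a $13\eps$-coarse potential at depth $\delta$.

Let $(m,C)$ be a step. Write $\kappa=\kappa(m,C)$, $w_0=w(m)$ and $\bar w=\E\,w(m+C^{1/2}\xi)\le w_0$. Let $N$ attain the minimum at $m$, so that $N\ge\eps^2T/w_0^2$. Put $k=\lceil N\kappa/w_0^2\rceil$. Since $\rho^3\le\kappa\le2d^2\rho^2$,
\[
k\ge T^{3/4},\qquad\frac kN=(1+o(1))\frac\kappa{w_0^2}=o(1),\qquad\frac\kappa k\le\frac{w_0^4}{\eps^2T}\le\frac{L^3}T .
\]
So Lemma \ref{lem:concat} applies. Adding $\eps\sqrt T$ to both of its sides gives
\[
\sqrt N\,w_0\ge(1-6\eps)\sqrt{k\kappa}+\sqrt{N-k}\;\bar w .
\]
Consequently
\[
w_0-\bar w\ge(1-6\eps)\frac\kappa{w_0}-\Big(1-\sqrt{1-k/N}\Big)w_0\ge\Big(\frac12-6\eps-o(1)\Big)\frac\kappa{w_0},
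\]
which implies Eq.~\eqref{eq:coarse} with $13\eps$ in place of $\eps$. Lemma \ref{lem:smooth} now gives
\[
\cV(L^2/\sqrt T)=\cV(9\delta)\le(1-26\eps)^{-1/2}\Big(\frac{\fR(T;\cA)}{\sqrt T}+\eps+o(1)\Big).
\]
Since $\cV=\Omega(1)$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Bounds for specific action sets}

We now prove Corollary \ref{cor:ex}. Corollary \ref{cor:exact} is proved in Appendix \ref{app:proofs}.

Let $E$ be a subspace on which the quadratic form $H$ is positive definite. Write $\tr_E(S^{-1};H)=\sum_ih_i^\top S^{-1}h_i$, where $(h_i)$ is any $H$-orthonormal basis of $E$. This quantity increases with $E$ and decreases with $H$. It equals $\tr(H^{-1}S^{-1})$ when $E=\mathbb R^d$. The next two lemmas use only the definition of a potential.

\begin{lemma}[Comparison]\label{lem:comp}
Let $u$ be continuous on $K_\delta$. Suppose that for every $m$ with $u(m)>0$ there is a nonzero subspace $E$ with these properties. Near $m$, the set $m+E$ lies in $K_\delta$ and $u$ is $C^2$ on it with negative definite Hessian. Also $\tr_E(S^{-1};-\nabla^2u(m))\ge u(m)$ for every nonsingular $S\in\cS(m)$. Then $\cV(\delta)\ge\max u$.
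\end{lemma}

\begin{proof}
Let $v$ be a potential, and suppose $u/v$ has maximum $\lambda>1$ at $m$. Then $\lambda v-u$ has a minimum at $m$, so $-\lambda\nabla^2v(m)\preceq-\nabla^2u(m)$ on $E$. Eq.~\eqref{eq:pot} gives $v(m)\ge\lambda u(m)=\lambda^2v(m)$, a contradiction.
\end{proof}

\begin{lemma}[Chords]\label{lem:chord}
Let $v$ be a potential at depth $\delta$ of height $V$. Let $m_0,m_1\in K_\delta$ and $h=m_1-m_0$. Suppose $h^\top S^{-1}h\ge\gamma>0$ for all $m\in[m_0,m_1]$ and all nonsingular $S\in\cS(m)$. Then for $s\in[0,1]$,
\[
v(m_0+sh)\ge\min\{v(m_0),v(m_1)\}+\frac{\gamma s(1-s)}{2V}.
\]
\end{lemma}

\begin{proof}
Taking $E=\mathbb Rh$ in Eq.~\eqref{eq:pot} gives $-h^\top\nabla^2v\,h\ge\gamma/V$ along the segment. Integrate twice.
\end{proof}

\subsection{The $n$-armed bandit}

Center the simplex at the uniform distribution, so that $K_\delta=\{m:m_i\ge\delta/n\text{ for all }i\}$. Only one distribution on $\cA$ has mean $m$. Its inverse covariance on $\{h:\sum_ih_i=0\}$ is the form $\sum_ih_i^2/m_i$.

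Let $v(m)=2\sum_i\sqrt{m_i}$, so that $-\nabla^2v=\mathrm{diag}(m_i^{-3/2}/2)$. For $I\subseteq[n]$, let $E_I$ consist of the vectors supported on $I$ with sum zero. Its orthogonal complement in $\mathbb R^I$ for the form $-\nabla^2v$ is spanned by $(m_i^{3/2})_{i\in I}$. Hence
\begin{equation}\label{eq:simplex}
\tr_{E_I}(S^{-1};-\nabla^2v)=2\sum_{i\in I}\sqrt{m_i}-2\,\frac{\sum_{i\in I}m_i^2}{\sum_{i\in I}m_i^{3/2}},
\end{equation}
and the last fraction lies in $[0,1]$. Taking $I=[n]$ shows that $v$ is a potential, so $\cV(\delta)\le2\sqrt n$.

For the converse, let $u=v-2-2\sqrt{n\delta}$ and $I=\{i:m_i>\delta/n\}$. Then Eq.~\eqref{eq:simplex} is at least $u(m)$, and $u(m)>0$ forces $|I|\ge2$. Lemma \ref{lem:comp} gives $\cV(\delta)\ge2\sqrt n-2-2\sqrt{n\delta}$. Part (a) follows from Corollary \ref{cor:exact}, since rescaling rewards to $[0,1]$ halves the regret.

\subsection{The Euclidean ball}

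Put $s=1-|m|^2$ and $s_0=1-(1-\delta)^2$. Every $S\in\cS(m)$ has trace at most $s$. Conversely, consider the chord through $m$ in a unit direction $e$. The distribution with mean $m$ on its endpoints has covariance $s\,ee^\top$. So $\cS(m)$ contains every positive semidefinite matrix of trace $s$, and
\[
\sigma(m,H)\le(\tr H^{-1/2})^2/s .
\]

For the lower bound, take $u=(d-1)\sqrt{\ln(s/s_0)}$ and let $E$ be a hyperplane orthogonal to $m$. On $E$ we have $-\nabla^2u=\frac{(d-1)^2}{su}I$. In an orthonormal basis of $E$,
\[
\sum_i(S^{-1})_{ii}\ge\sum_i1/S_{ii}\ge(d-1)^2/s .
\]
Lemma \ref{lem:comp} gives $\cV(\delta)\ge(d-1)\sqrt{\ln(1/s_0)}$.

For the upper bound, fix $\lambda>(d-1)^2$ and let $v=\sqrt f$, where $f=\lambda\ln(s/s_0)+As$. The matrix $-\nabla^2f$ has $d-1$ eigenvalues of at least $2\lambda/s$. Its remaining eigenvalue is $\frac2s(As+\lambda(2-s)/s)\ge\frac4s\sqrt{A\lambda}$. Since $-\nabla^2v\succeq-\nabla^2f/(2v)$,
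\[
\sigma(m,-\nabla^2v)\le v\,\Big((d-1)\lambda^{-1/2}+(4A\lambda)^{-1/4}\Big)^2 .
\]
This is at most $v$ for a large constant $A$ that does not depend on $\delta$. So $\cV(\delta)^2\le\lambda\ln(1/s_0)+A$. It follows that $\cV(\delta)\sim(d-1)\sqrt{\ln(1/\delta)}$ as $\delta\to0$. Theorems \ref{thm:ub} and \ref{thm:lb} give part (b).

\subsection{Semialgebraic sets and Cantor sets}

\begin{proof}[Proof of Corollary \ref{cor:ex}(c)]
Our theorems and Lemma \ref{lem:local}(d) always give $\Omega(\sqrt T)\le\fR\le O(\sqrt{T\log T})$. If $K$ is a polytope, its vertices belong to $\cA$, and treating them as arms gives $\fR=O(\sqrt T)$.

Otherwise $d\ge2$, and we use Klee's theorem \cite{Klee}: a compact convex set is a polytope if all its two-dimensional projections are polygons. A policy for $\cA$ can be run on any projection of $\cA$ with the same guarantee. So we may assume that $d=2$ and $K$ is not a polygon.

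The boundary of $K$ is semialgebraic, hence piecewise analytic, and so it contains an arc of positive curvature. In suitable affine coordinates $(a,b)$, this arc is the graph $b=f(a)$ for $|a|\le2$, with $f''=\Theta(1)$, and $K$ lies above it. By convexity and boundedness of $K$, uniformly in $|a_0|\le1$,
\begin{equation}\label{eq:parabola}
\ell_{a_0}(a,b):=b-f(a_0)-f'(a_0)(a-a_0)\ge\Omega(1)\,(a-a_0)^2\qquad\text{on }K.
\end{equation}

Consider the point $(a_0,f(a_0)+\tau)$ for small $\tau>0$. Follow the line $\ell_{a_0}=\tau$ in both directions, until the height above the graph falls to $\tau/4$. Both endpoints are at horizontal distance $\Theta(\sqrt\tau)$ from $a_0$. By Eq.~\eqref{eq:parabola}, a distribution on $K$ with mean on this chord has variance $O(\tau)$ in the first coordinate. So Lemma \ref{lem:chord} applies with $\gamma=\Omega(1)$, provided the chord lies in $K_\delta$. This is the case when $\tau$ exceeds a constant multiple of $\delta$. A potential of height $V$ therefore drops by $\Omega(1/V)$ from the starting point to one of the endpoints.

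Start from $a_0=0$ and a small constant $\tau$, and repeat from that endpoint. The horizontal moves shrink geometrically, so $|a_0|\le1$ throughout. There are $\Omega(\log(1/\delta))$ repetitions. Since the potential stays positive, $V^2=\Omega(\log(1/\delta))$. Theorem \ref{thm:lb} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}(d)]
After restricting to the affine hull and rescaling, $\cA$ still lies on a unit sphere. In this proof we measure norms from the center of that sphere. Every $S\in\cS(m)$ then has trace $1-|m|^2$, so $h^\top S^{-1}h\ge|h|^2/(1-|m|^2)$.

An uncountable compact set contains a nonempty perfect set. Fix $j$, and build a binary tree of depth $j$ of nested balls centered in this perfect set. Choose two siblings to have radii at most a quarter of the distance between their centers. Label each node by the average of the centers of the leaves below it. A parent's label is then the midpoint of its children's labels $m_0,m_1$.

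Put $h=m_1-m_0$. The number $1-|m_i|^2$ is the total variance of the leaves below the corresponding child. Those leaves have diameter at most $|h|$. Hence $1-|m|^2\le\frac54|h|^2$ on $[m_0,m_1]$. Shrink the labeled tree into $K_\delta$. For small enough $\delta$, Lemma \ref{lem:chord} applies to all its chords with $\gamma=1/2$. A potential of height $V$ then drops by at least $1/(16V)$ per level along some branch, so $V^2\ge j/16$. Since $j$ is arbitrary, $\cV$ is unbounded, and Theorem \ref{thm:lb} applies.
\end{proof}

\appendix

\section{Geometric and probability tools}

\begin{lemma}[\cite{NN}]\label{lem:barrier}
Let $K$ be a convex body with $0$ in its interior. There are $\nu<\infty$ and a $C^3$ function $\Phi\ge0$ on the interior of $K$, with $M=\nabla^2\Phi\succ0$, such that:
\begin{enumerate}
\item[(i)] $m+h\in K$ whenever $\|h\|_m\le1$;
\item[(ii)] $(1-r)^2M(m)\preceq M(m+h)\preceq(1-r)^{-2}M(m)$ whenever $\|h\|_m\le r<1$;
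\item[(iii)] $\Phi\le\Phi(0)+\nu\ln(1/\delta)$ on $K_\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gauss}
For $|u|\le1/2$, let $\phi_u$ be the density of $N(u,I-uu^\top)$. Then
\[
\int\big|\phi_u(e)-(1+u^\top e)\phi(e)\big|\,\mathrm de=O(|u|^3).
\]
\end{lemma}

\begin{proof}
After a rotation we may assume $d=1$. For each $e$,
\[
\ln\frac{\phi_u(e)}{\phi(e)}=-\frac12\ln(1-u^2)-\frac{(e-u)^2}{2(1-u^2)}+\frac{e^2}2=ue-\frac{u^2e^2}2+O_e(|u|^3).
\]
So the second-order Taylor polynomial of $u\mapsto\phi_u(e)$ at $0$ is $(1+ue)\phi(e)$. The third derivative is a cubic-degree score expression, that is, $\phi_u(e)$ times a polynomial in $e$ of degree at most six with bounded coefficients. Its $L^1$ norm is therefore bounded for $|u|\le1/2$.
\end{proof}

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Both statements are invariant under linear changes of coordinates. The minima over $S$ are attained, because the objectives tend to infinity at singular matrices.

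(a) The trace in the definition of $\kappa$ is the nuclear norm of $S^{-1/2}C^{1/2}$. By Cauchy--Schwarz its square is at most $\tr(H^{-1}S^{-1})\tr(HC)$. Hence $\kappa(m,C)\le\sigma(m,H)\tr(HC)$.

For equality, take coordinates in which $H=I$. Let $S$ attain $\sigma=\tr S^{-1}$, and put $C=S^{-1}$. First-order optimality gives $\tr(C^2S')\le\sigma$ for all $S'\in\cS(m)$. Let $S'$ be nonsingular and put $Y=C^{-1/2}S'C^{-1/2}$, so that $\tr(C^3Y)\le\sigma$. In an eigenbasis of $Y$, Jensen's inequality gives $C_{ii}^3\le(C^3)_{ii}$. By H\"older's inequality,
\[
\sigma^3=\Big(\sum_iC_{ii}\Big)^3\le\Big(\sum_iC_{ii}^3Y_{ii}\Big)\Big(\sum_iY_{ii}^{-1/2}\Big)^2\le\sigma\,(\tr Y^{-1/2})^2 .
\]
Minimizing over $S'$ gives $\kappa(m,C)\ge\sigma^2=\sigma\tr(HC)$.

(b) Take coordinates in which $C=I$, and let $S$ attain $\sqrt\kappa=\tr S^{-1/2}$. Put $Q=S^{-3/2}/\sqrt\kappa$, so that $(\tr Q^{1/3})^3=\kappa$. First-order optimality gives $\max_{S'\in\cS(m)}\tr(QS')=1$. In other words, the concave envelope of the function $(x-m)^\top Q(x-m)$ on $\cA$ takes the value $1$ at $m$. Let $q$ be an affine function that supports this envelope at the interior point $m$. The required inequality holds on $\cA$, and by convexity it holds on $K$.
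\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We use two facts repeatedly. Every point of $K$ is the mean of a distribution on $\cA$. The covariance of a mixture is at least the average of the covariances.

(a) By Lemma \ref{lem:barrier}(i), $m'\in(1-r)m+rK\subseteq K_{(1-r)\delta}$. By (ii), $\|m-m'\|_{m'}\le2r$, so $m\in(1-2r)m'+2rK$. For each $S'\in\cS(m')$ there is thus $S\in\cS(m)$ with $S\succeq(1-2r)S'$. The objective defining $\kappa$ is decreasing and homogeneous of degree $-1$ in $S$, which gives the claim.

(b) The uniform distribution on the $2d$ endpoints of the axes of $\{x:\|x-m\|_m\le1\}$ is supported in $K$ and has covariance $M(m)^{-1}/d$. So $\cS(m)$ contains a matrix at least this large. Also $m\in(1-\delta)K+\delta\cdot0$, so $\cS(m)$ contains a matrix at least $\delta S_0$, for a fixed nonsingular $S_0\in\cS(0)$. Average the two distributions. The bound on $\sigma$ is immediate, and the bound on $\kappa$ follows from Lemma \ref{lem:dual}(a).

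(c) The same decomposition of $m$ gives $q(0)\le1/\delta$. Choose $\lambda>0$ with $-\lambda K\subseteq K$. For $x\in K$ we have $0\le q(-\lambda x)=(1+\lambda)q(0)-\lambda q(x)$, so $q(x)=O(1/\delta)$. The second claim holds because $q\ge0$ on $\{x:\|x-m\|_m\le1\}$.

(d) The function $v=2d\,(1+\max_{K_\delta}\Phi-\Phi)^{1/2}$ satisfies $-\nabla^2v\succeq2d^2M/v$. It is a potential by (b), and its height is $O(\sqrt{\log(1/\delta)})$. For the lower bound, apply Lemma \ref{lem:chord} to a fixed chord of $K_{1/2}$. We may take $\gamma=\Omega(1)$, since all covariances are bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The statements about bounded $\cV$ follow from the two theorems and monotonicity. For the first statement, let $g(s)=\ln\cV(e^{-s})$ for $s\ge1$. This function is nondecreasing, and $g(s)-g(1)=O(\ln(2s))$. For large $T$ put
\[
D(T)=\ln\cV(T^{-1/2}/\ln T)-\ln\cV(T^{-1/2}\ln^2T).
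\]
Fix a large $N$ and let $\ell=2\ln N+1$. Suppose $e^{2\ell+2}\le T\le e^N$. Then $D(T)\le g(s+\ell)-g(s-\ell)$ for all $s\in[\frac12\ln T,\frac12\ln(T+1)]$, an interval of length at least $1/(4T)$. Summing over these $T$,
\[
\sum_T\frac{D(T)}T\le4\int_{\ell+1}^N\big(g(s+\ell)-g(s-\ell)\big)\,\mathrm ds\le8\ell\,\big(g(N+\ell)-g(1)\big)=O(\ln^2N).
\]
So the sum of $1/T$ over those $T\le e^N$ with $D(T)>(\ln T)^{-1/2}$ is $O(\sqrt N\ln^2N)=o(N)$. These horizons have logarithmic density zero. Along the others $D(T)\to0$, and the two theorems agree.
\end{proof}

\end{document}
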